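\documentclass[acmsmall,nonacm]{acmart}

\usepackage{enumitem}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Fast Distributed Almost Stable Matching for General Preferences with One-Sided Truthfulness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deferred acceptance algorithm finds a stable matching and gives one side of the market no reason to misreport. In a distributed network, exact stability needs a linear number of rounds. Known fast algorithms either restrict the preferences, or allow a few blocking pairs and give up the incentive guarantee.

We show that the second approach can keep the guarantee. For arbitrary preferences on an arbitrary bipartite graph, we give a CONGEST mechanism that leaves at most an $\eps$ fraction of the edges blocking in expectation, and is truthful for one side for every outcome of its random choices. With $O(\log(1/\eps))$ shared random bits it runs in $\poly(1/\eps)$ rounds, whatever the size and the degrees of the graph. Without shared randomness it needs $O(\eps^{-1}\log n)$ further rounds. We also give a deterministic LOCAL mechanism that is truthful for one side, creates no justified envy, and finds a matching $M$ with at most $\eps|M|$ blocking pairs in $O(\Delta/\eps)$ rounds, where $\Delta$ is the product of the maximum degrees of the two sides.
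\end{abstract}

\keywords{almost stable matching, deferred acceptance, local algorithm, mechanism design}
\maketitle

\section{Introduction}

A matching market can only work with the preferences that its participants report. The \emph{deferred acceptance} algorithm of Gale and Shapley~\cite{gs62} is valued because it addresses both the outcome and the reports. Its output has no \emph{blocking pair}, that is, no two agents who would rather be matched to each other. In addition, no agent on the proposing side can gain by lying~\cite{df81,roth82}. We call the agents on this side \emph{clients} and the others \emph{providers}.

When the agents are the nodes of a network, a stable matching takes $\Omega(n)$ communication rounds to compute~\cite{fkps10}. Two ways around this bound have been studied. The first is to tolerate a small fraction of blocking pairs. This works for all preferences~\cite{fkps10,or15}, and with shared randomness it takes a constant number of rounds on all graphs~\cite{cc26}. However, these algorithms come with no incentive guarantee. If proposals stop at a deadline, for example, a client can profit from skipping a provider that would reject it just before the end.

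The second way is to restrict the preferences. Hirvonen and Ranjbaran~\cite{hr24} pointed out the incentive problem above and gave a fast truthful mechanism for markets in which all providers follow one ranking. It takes $O(\Delta S+\log^* n)$ rounds, where $S$ is the number of classes in the ranking and $\Delta$ is the product of the maximum degrees of the two sides. This leaves open whether a fast algorithm for \emph{general} preferences can be both truthful and almost stable. We show that it can.

\subsection{Our contribution}

As in~\cite{hr24}, incentive-compatibility concerns the clients, it must hold for every outcome of the random choices, and the algorithm is executed faithfully once the preferences have been reported. Our main result makes no assumption on the preferences or on the bipartite graph.

\begin{theorem}[Informal, Theorems~\ref{thm:main} and~\ref{thm:private}]
There is a CONGEST mechanism that is incentive-compatible for the clients and leaves at most $\eps|E|$ blocking pairs in expectation. It runs in $\poly(1/\eps)$ rounds with $O(\log(1/\eps))$ shared random bits, and in $\poly(1/\eps)+O(\eps^{-1}\log n)$ rounds with private randomness only.
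\end{theorem}

For constant $\eps$, these bounds equal the $O(1)$ and $O(\log n)$ bounds that Chang and Chatterjee~\cite{cc26} obtain without incentives. To our knowledge, no truthful mechanism with these guarantees was known even for graphs of bounded degree. A polynomial dependence on $1/\eps$ is necessary, since $\Omega(1/\eps)$ rounds are needed even with shared randomness~\cite{fkps10,cc26}. The degree of our polynomial is large: our parameters, which we have not optimised, give $\widetilde O(\eps^{-53})$.

The mechanism perturbs the market at random and takes the client-optimal stable matching of the perturbed market as a reference. This matching is never computed in full. Instead, each client tries to learn its \emph{menu}, the set of providers that it could obtain with some report, through a computation that does not read its own report. A client that learns its whole menu takes the best entry, and every other client stays unmatched. Thus the output is part of the reference matching, and no client can influence whether it is served.

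The main difficulty is bandwidth. Each menu entry is decided by a hypothetical chain of rejections, and the chains of many clients may need the same edge. We let each edge serve only one chain in each run. To show that little is lost, we place the perturbed market at a random point of a monotone sequence of markets. A chain that decides an entry in one market still decides it in all later markets, whereas each edge of the chain is contested in at most one of them. This gives a mechanism for bounded degrees. We then reduce the degrees of any graph to $\poly(1/\eps)$ without looking at the preferences.

With large messages there is also a simple deterministic mechanism. It has \emph{no justified envy}: no provider is given to a client while a client that it ranks higher would prefer to have it.

\begin{theorem}[Informal, Theorem~\ref{thm:det}]
There is a deterministic LOCAL mechanism that is incentive-compatible for the clients, has no justified envy, and computes a matching $M$ with at most $\eps|M|$ blocking pairs in $O(\Delta/\eps)$ rounds.
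\end{theorem}

This matches the bound of Flor\'een et al.~\cite{fkps10} for truncated deferred acceptance, which is not truthful.

\subsection{Related work}

Flor\'een, Kaski, Polishchuk, and Suomela~\cite{fkps10} showed that almost stable matchings can be found in constant time when the degrees are bounded. Ostrovsky and Rosenbaum~\cite{or15} reached polylogarithmic time on all graphs by dividing the preference lists into quantiles. Chang and Chatterjee~\cite{cc26} improved this to $O(\eps^{-4}\log(1/\eps))$ rounds, using shared bits to choose a random stopping time. Our degree reduction uses quantiles in its analysis, and its treatment of neighbours of very different degrees is a preference-independent counterpart of the freezing rule in~\cite{cc26}. We remove shared randomness in the same way as~\cite{cc26}. Hassidim, Mansour, and Vardi~\cite{hmv16} study almost stable matching in the local computation model.

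In a second paper, Hirvonen and Ranjbaran~\cite{hr24b} design local mechanisms with payments. They ask whether non-trivial mechanisms can run in time sublinear in the maximum degree, and how much locality truthfulness costs. For almost stable matching with shared randomness, our running time does not depend on the degree, and the cost is at most polynomial in $1/\eps$.

The description of truthful mechanisms by menus goes back to Hammond~\cite{hammond79}. Gonczarowski, Heffetz, and Thomas~\cite{ght23} characterise the menus of deferred acceptance, and Lemma~\ref{lem:menu} is their argument in our notation. Viewing deferred acceptance as a monotone iteration is standard~\cite{adachi00,fleiner03}. Our deterministic mechanism builds on the lattice of envy-free matchings of Wu and Roth~\cite{wr18}.

\section{Background and definitions}

\subsection{Distributed algorithms}

The market is a bipartite graph $G=(C\cup P,E)$ on $n$ agents, with clients $C$ and providers $P$. It is also the communication network. We write $d(x)$ for the degree of $x$ in $G$, and $\Delta_C$ and $\Delta_P$ for the maximum degrees of the two sides. Isolated agents are ignored. Each agent knows its side and has a unique identifier of $O(\log n)$ bits.

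We use the synchronous LOCAL and CONGEST models~\cite{peleg00}. In one round an agent sends a message to each neighbour, of any size in LOCAL and of $O(\log n)$ bits in CONGEST. Randomised algorithms have private coins of arbitrary bias. \emph{Shared} random bits are visible to all agents. All of our round bounds hold in the worst case.

\subsection{Mechanism design}

Each agent has a strict order on its neighbours, or equivalently on its edges, and prefers any neighbour to being unmatched. The orders of the providers are part of the input, and each client reports an order. A \emph{mechanism} is a distributed algorithm that outputs a matching for all reports and all random choices. It is \emph{incentive-compatible} if, for all random choices and all reports of the others, no client obtains a better partner by misreporting. Expected values refer to an arbitrary fixed preference profile.

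If providers have ties, each of them can first break its ties uniformly at random. This needs no communication and does not affect incentives.

\subsection{Stable matching and deferred acceptance}

An edge \emph{blocks} a matching if both endpoints prefer it to their outcomes in the matching. A matching without blocking edges is \emph{stable}. In deferred acceptance, each agent of one side proposes along its best edge that has not been rejected, and each agent of the other side rejects all proposals but the best one received. We use three classical facts, all of which can be found in~\cite{rs90}.
\begin{enumerate}[noitemsep,label=(F\arabic*)]
\item In whatever order its steps are taken, deferred acceptance ends in the stable matching that is best for every agent on the proposing side~\cite{gs62}.
\item The rule that selects the client-optimal stable matching is incentive-compatible for the clients, also when clients may find or declare some neighbours unacceptable~\cite{df81,roth82}.
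\item All stable matchings of a market match the same set of agents~\cite{mw70}.
\end{enumerate}

\paragraph{Markets with exits.}
Let $H$ be a market. A \emph{typing} $\tau$ declares each edge of $H$ to be \emph{normal}, a \emph{$C$-exit} or a \emph{$P$-exit}. The market $H_\tau$ keeps the normal edges and replaces the others by outside options. For a $C$-exit $\{v,p\}$, the client $v$ gets a private dummy provider, ranked in the place of $p$. For a $P$-exit $\{v,p\}$, the provider $p$ gets a private dummy client, ranked in the place of $v$.

For an edge $e$ of a client $v$, let $\tau[e]$ be the typing obtained from $\tau$ by making $e$ a $P$-exit and all other edges of $v$ $C$-exits. It models the situation in which $v$ applies only along $e$.

Let $A\in\{C,P\}$ be the proposing side and $B$ the other side. Given a typing $\tau$ and a set $R$ of edges, thought of as rejected, we call an edge $e$
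\begin{itemize}[noitemsep]
\item \emph{reached} if $R$ contains every edge that the $A$-endpoint of $e$ prefers to $e$;
\item \emph{beaten} if the $B$-endpoint of $e$ prefers to $e$ some edge that is a $B$-exit, or is normal and reached;
\item \emph{decided} if $A=P$ and $e$ is reached, or $A=C$ and $e$ is beaten.
\end{itemize}
Let $F(\tau,R)$ consist of the $B$-exits and of the normal edges that are both reached and beaten. Let $R_0(\tau)$ be the set of $B$-exits and $R_{t+1}(\tau)=F(\tau,R_t(\tau))$. These sets increase to a limit $R(\tau)$. We write $R^A(\tau)$ when the side needs to be shown.

Order the types by $A\text{-exit}<\text{normal}<B\text{-exit}$, and write $\tau\le_A\tau'$ for the edgewise order. Thus $\le_C$ is the reverse of $\le_P$. Distances between edges are measured in the line graph of $H$. We will use three properties of these definitions.
\begin{enumerate}[noitemsep]
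\item[(M)] Being reached, beaten, or a member of $F(\tau,R)$ is preserved when $R$ grows and when $\tau$ increases in $\le_A$. Hence $\tau\le_A\tau'$ implies $R(\tau)\subseteq R(\tau')$.
\item[(L)] Whether $e$ is reached, beaten, or a member of $F(\tau,R)$ depends on $\tau$ and $R$ only within distance $2$ of $e$.
\item[(I)] If all edges of a client $v$ are exits, then neither $F(\tau,R)$ nor the set of decided edges depends on the report of $v$.
\end{enumerate}
The first two are immediate. For (I), the order of $v$ only determines whether edges of $v$ are reached (if $A=C$) or beaten (if $A=P$), and that information is used only for normal edges.

\section{Fast and truthful deferred acceptance for bounded degrees} \label{sec:bounded}

In this section the market is a graph $H$ of maximum degree at most $D$, where $D\ge2$ is known to the agents.

\subsection{The basic algorithm} \label{ssec:alg}

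Given $\delta,\theta\in(0,1/2]$, set
\[
q=\frac{\delta}{8D},\qquad h=\Bigl\lceil \frac{20}{q}\ln\frac D\delta\Bigr\rceil,\qquad \ell=D(2h+1).
\]
Let $k+1$ be the least power of two that is at least $4D(2\ell+1)/\delta$, and set
\[
N=\Bigl\lceil \frac{4k}{\delta}\Bigr\rceil,\qquad
T=\Bigl\lceil \frac1q\ln\frac{2N(2D)^{2\ell+1}}{q\theta}\Bigr\rceil .
\]
The algorithm has three phases.

\paragraph{Phase 1: perturbation.}
Each edge independently draws a \emph{base type}: $C$-exit with probability $q$, $P$-exit with probability $q$, and normal otherwise. Each client draws a uniform colour from $\{1,\dots,N\}$. The shared bits give a uniform $j\in\{0,\dots,k\}$.

In the \emph{reference typing} $\tau^*$, all edges of clients with colour in $\{1,\dots,j\}$ are $C$-exits, all edges of clients with colour in $\{j+1,\dots,k\}$ are $P$-exits, and the other edges have their base types. A client is \emph{eligible} if all its edges are normal in $\tau^*$.

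\paragraph{Phase 2: tests.}
The following is done for each colour $c>k$ and each side $A$. Let $\tau$ be obtained from $\tau^*$ by turning all edges of the clients of colour $c$ into $A$-exits. Compute $R_T(\tau)$. Then perform one \emph{run} for each $r=1,\dots,D$.
\begin{enumerate}[noitemsep]
\item Each client $u$ of colour $c$ and degree at least $r$ is a \emph{tester}. It tests its $r$th edge $e_u$, in the order of the identifiers of its neighbours. Let $S_u$ be the set of edges on which $\tau$ and $\tau[e_u]$ differ. These are edges of $u$ that change from $A$-exits to $B$-exits.
\item Initially no edge has a label. At any time, let
\[
Z_u=R_T(\tau)\cup S_u\cup\{\text{edges with label }u\}.
\]
\item Repeat for $\ell$ steps. Every unlabelled normal edge outside $R_{T+1}(\tau)$ that belongs to $F(\tau[e_u],Z_u)$ for some tester $u$ takes the smallest such $u$ as its label. The edges do this simultaneously, and keep their labels for the rest of the run.
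\item The test of $u$ \emph{succeeds} if $e_u$ is decided with respect to $(\tau[e_u],Z_u)$. In that case $e_u$ is \emph{confirmed} if $A=P$, and \emph{refuted} if $A=C$.
\end{enumerate}

\paragraph{Phase 3: choice.}
An eligible client is \emph{certified} if each of its edges has been confirmed or refuted. A certified client is matched along its best confirmed edge, if it has one. All other clients stay unmatched.

\begin{lemma} \label{lem:core}
The basic algorithm is an incentive-compatible mechanism. It runs in $\poly(D/\delta)\cdot\log(2/\theta)$ rounds in the CONGEST model and uses $O(\log(D/\delta))$ shared bits. For every preference profile there are random sets $X_1,X_2$ of clients such that
\begin{enumerate}[noitemsep,label=(\alph*)]
\item the provider of every blocking edge has a neighbour in $X_1\cup X_2$;
\item $\Pr[v\in X_1]\le\delta$ for every client $v$;
\item $\Ex|X_2\cap W|\le\theta|W|$ for the set $W$ of agents of each connected component of $H$.
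\end{enumerate}
\end{lemma}

We separate the two kinds of failure because Section~\ref{sec:general} gives very different weights to different agents. The first kind is unlikely for each client. The second is only rare on average, but it can be made exponentially rare.

\subsection{Proof of Lemma~\ref{lem:core}}

We first relate the sets $R(\tau)$ to deferred acceptance. Given a set $R$, the \emph{current} edge of an agent of side $A$ is its best edge outside $R$, if there is one. An edge is \emph{pending} if it is current, normal and beaten. Start from $R=R_0(\tau)$ and add pending edges to $R$ one at a time. By (M) the set stays inside $R(\tau)$. The process stops only when $F(\tau,R)\subseteq R$, so it stops at $R(\tau)$.

This process is an execution of deferred acceptance on $H_\tau$ with side $A$ proposing. Real agents propose along their current edges, and the dummy of a $B$-exit proposes to its only neighbour. The pending edges carry the proposals between real agents that are due to be rejected.

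Call an edge $e$ \emph{available} under $\tau$ if the dummy client of $e$ is matched in the stable matchings of $H_{\tau[e]}$. This is well defined by (F3).

\begin{lemma} \label{lem:menu}
An edge $e$ is available under $\tau$ if and only if it is decided with respect to $(\tau[e],R^P(\tau[e]))$ for $A=P$. It is unavailable if and only if it is decided with respect to $(\tau[e],R^C(\tau[e]))$ for $A=C$.

If all edges of a client $v$ are normal in $\tau$, then the client-optimal stable matching of $H_\tau$ gives $v$ its best available edge, and leaves $v$ unmatched if there is none.
\end{lemma}

\begin{proof}
When the providers propose, the dummy client of $e$ is matched exactly when it gets a proposal, that is, when $e$ is reached. When the clients propose, it is rejected exactly when $e$ is beaten. With (F1), this proves the first two claims.

Let $e=\{v,p\}$. In $H_{\tau[e]}$ the client $v$ and its dummies are separated from all other agents. The rest is the market $H_\tau$ in which $v$ accepts only $p$, with the dummy client of $e$ in the role of $v$. So $e$ is available exactly when $v$ obtains $p$ by listing only $p$. By (F2), the outcome of $v$ is at least as good as every available edge. Conversely, suppose that $v$ is matched to $p$. A client in the place of $v$ that truly accepts only $p$ could obtain $p$ by submitting the list of $v$. By (F2) it also obtains $p$ truthfully, so $e$ is available.
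\end{proof}

\begin{lemma} \label{lem:truthful}
In every run, $Z_u\subseteq R(\tau[e_u])$ for every tester $u$. Every certified client has the same outcome as in the client-optimal stable matching $\mu^*$ of $H_{\tau^*}$. The basic algorithm always outputs a matching and is incentive-compatible.
\end{lemma}

\begin{proof}
We have $\tau\le_A\tau[e_u]$, and $S_u$ consists of $B$-exits of $\tau[e_u]$. So the inclusion holds initially, and by (M) each step preserves it. Also $\tau[e_u]\le_A\tau^*[e_u]$. By (M) and Lemma~\ref{lem:menu}, confirmed edges are therefore available under $\tau^*$ and refuted edges are not. The confirmed edges of a certified client are thus exactly its available edges, and it gets its outcome in $\mu^*$. In particular the output is a subset of $\mu^*$.

Fix the random choices. They determine whether a client $v$ is eligible. If it is, its edges are tested only in the runs for its own colour. In those runs all its edges are exits, both in $\tau$ and in every $\tau[e_u]$. By (I), the sets $R_t(\tau)$, the labels and the results of the tests do not depend on the report of $v$. Hence $v$ either stays unmatched under every report, or gets the edge that it ranks highest in a set that it cannot influence.
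\end{proof}

It remains to show that most clients are certified. The purpose of the base types is to keep chains of rejections short.

\begin{lemma} \label{lem:short}
Fix a side $A$. Let $\tau$ be a random typing in which some fixed edges are exits of prescribed types and the other edges have independent base types.
\begin{enumerate}[noitemsep,label=(\roman*)]
\item In a component with agent set $W$, the expected number of edges of $R(\tau)\setminus R_T(\tau)$ is at most $|W|e^{-qT}/q$.
\item Let $\tau'$ be obtained by turning a fixed set $S$ of at most $D$ prescribed $A$-exits into $B$-exits. Then $\Pr[\,|R(\tau')\setminus R(\tau)|>\ell\,]\le 2De^{-qh}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the set of $B$-exits of $\tau$. Each other edge is then an $A$-exit independently with probability at least $q$. We add pending edges to $R$ one at a time, and reveal the type of an edge only when it becomes current. The revealed types determine which edges are pending.

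A new proposal to an agent of side $B$ creates at most one pending edge. Indeed, if the agent has had a better proposal, only the new one can become pending. Otherwise only its previous best proposal can.

Keep a token on each pending edge. To \emph{move} a token, add its edge to $R$, so that one agent of side $A$ advances to a new current edge. If this creates a pending edge, the token goes there, and otherwise it dies. It certainly dies if the new current edge does not exist or is an $A$-exit. The type of that edge has not been revealed before. So, conditioned on the past, each move kills the token with probability at least $q$.

For (i), the component initially holds at most $|W|$ tokens. Passing from $R_t(\tau)$ to $R_{t+1}(\tau)$ amounts to moving every live token once. This adds at most $|W|(1-q)^t$ edges in expectation. Now sum over $t\ge T$.

For (ii), first continue until $R=R(\tau)$, when no tokens are left. Then change the types of the edges in $S$ and add them to $R$. Each of them causes one proposal by a dummy and at most one proposal by its $A$-endpoint, so at most $2D$ tokens appear. The set $R$ now lies between $R_0(\tau')$ and $R(\tau')$, so moving the tokens until they die produces $R(\tau')$. A token makes more than $h$ moves with probability at most $e^{-qh}$. If none does, at most $D+2Dh=\ell$ edges have been added to $R(\tau)$.
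\end{proof}

Let $e$ be an edge of a client of colour $c>k$. Call $e$ \emph{late} if, for one of the two sides $A$, the typing $\tau$ used for $c$ and $A$ has an edge of $R(\tau)\setminus R_T(\tau)$ within distance $2\ell+1$ of $e$. The next lemma shows that a test succeeds if $e$ is decided by a short chain in some \emph{smaller} typing $\sigma$, and the other testers cannot label any edge of this chain.

\begin{lemma} \label{lem:chain}
Consider a run with side $A$ and typing $\tau$ in which $v$ tests an edge $e$ that is not late. Let $\sigma\le_A\tau\le_A\tau^+$ be typings such that $\tau[e_u]\le_A\tau^+$ for all testers $u\ne v$. Let $K=R(\sigma[e])\setminus R(\sigma)$. Suppose that
\begin{enumerate}[noitemsep,label=(\roman*)]
\item $e$ is decided with respect to $(\sigma[e],R(\sigma[e]))$;
\item $|K|\le\ell$;
\item $K$ is disjoint from $R(\tau^+)\setminus R(\tau)$.
\end{enumerate}
Then the test of $v$ succeeds.
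\end{lemma}

\begin{proof}
The edges of $v$ are $A$-exits in $\tau$, and hence also in $\sigma$. So $\sigma$ and $\sigma[e]$ differ exactly on $S_v$, and $\sigma\le_A\sigma[e]\le_A\tau[e]$. List $K$ as $g_1,g_2,\dots$ in the order in which its edges enter the sets $R_t(\sigma[e])$. The edges that enter at $t=0$ are those of $S_v$. Every later edge $g_s$ is normal in $\sigma[e]$ and satisfies
\begin{equation} \label{eq:derive}
g_s\in F\bigl(\sigma[e],\,R(\sigma)\cup\{g_1,\dots,g_{s-1}\}\bigr).
\end{equation}
Some earlier edge of the list is within distance $2$ of $g_s$, as otherwise (L) would give $g_s\in F(\sigma,R(\sigma))=R(\sigma)$. By induction, every $g_s$ is within distance $2s-1\le 2\ell-1$ of $e$. Since $e$ is not late, we obtain:
\begin{quote}
$(*)$ Every edge of $R(\tau)$ within distance $2$ of $K\cup\{e\}$ lies in $R_T(\tau)\subseteq Z_v$. The same holds for $R(\sigma)$, which is a subset of $R(\tau)$.
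\end{quote}

We show by induction that $g_1,\dots,g_s\in Z_v$ after $s$ steps. If $g_s\in S_v$ or $g_s\in R(\tau)$, then $g_s\in Z_v$ from the start. Otherwise $g_s$ is normal in $\sigma$ and is not a $B$-exit of $\tau$, so it is normal in $\tau$. It lies outside $R_{T+1}(\tau)$. By (iii) it also lies outside $R(\tau^+)$. For every tester $u\ne v$ we have $Z_u\subseteq R(\tau[e_u])\subseteq R(\tau^+)$, so $g_s$ never gets the label $u$. By~\eqref{eq:derive}, $(*)$, (M) and (L), we have $g_s\in F(\tau[e],Z_v)$ after $s-1$ steps. Hence $g_s$ has the label $v$ after $s$ steps.

At the end $K\subseteq Z_v$. By $(*)$, the set $Z_v$ contains every edge of $R(\sigma[e])=R(\sigma)\cup K$ within distance $2$ of $e$. The claim follows from (i), (M) and (L).
\end{proof}

The random index $j$ makes condition (iii) likely.

\begin{lemma} \label{lem:random-index}
Let $e$ be an edge of a client $v$, and condition on $v$ having a given colour $c>k$. The probability that $e$ is not late, not confirmed and not refuted is at most
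\[
\frac{2\ell+1}{k+1}+4D(k+2)e^{-qh}.
\]
\end{lemma}

\begin{proof}
Consider the list of $k+1$ colours $1,\dots,j,c,j+1,\dots,k$. The \emph{position} of a client $u\ne v$ is the index of its colour in this list, if the colour occurs there. For every value of $j$, each such client takes each position with probability $1/N$, independently of the others. So the positions and the base types are jointly independent of $j$.

For $0\le i\le k+1$ and a side $A$, define a typing $\sigma_i^A$ as follows. The edges of $v$ are $A$-exits. The edges of clients with position at most $i$ are $C$-exits, and those of clients with a larger position are $P$-exits. All remaining edges have their base types. These typings depend only on the positions and the base types, and
\[
\sigma_0^P\le_P\dots\le_P\sigma_{k+1}^P,\qquad \sigma_{k+1}^C\le_C\dots\le_C\sigma_0^C .
\]
The runs for colour $c$ use $\sigma_j^P$ when $A=P$, and $\sigma_{j+1}^C$ when $A=C$. The typing $\sigma_i^A[e]$ does not depend on $A$, and we denote it by $\sigma_i[e]$.

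Let $K_i^A=R^A(\sigma_i[e])\setminus R^A(\sigma_i^A)$. Apply Lemma~\ref{lem:short}(ii) conditionally on the positions. Except with probability $4D(k+2)e^{-qh}$, all $2(k+2)$ sets $K_i^A$ have size at most $\ell$. Fix positions and base types for which this holds. The index $j$ is still uniform. Let $m$ be the least $i$ such that $e$ is available under $\sigma_i^P$, and let $m=k+2$ if there is none. Neither $m$ nor the sets $K_i^A$ depend on $j$.

If $j\ge m$, we use Lemma~\ref{lem:chain} with
\[
A=P,\qquad \sigma=\sigma_m^P,\qquad \tau=\sigma_j^P,\qquad \tau^+=\sigma_{j+1}^P .
\]
Every other tester $u$ has position $j+1$. Its edges are therefore $B$-exits in $\tau^+$, and $\tau[e_u]\le_A\tau^+$. Condition (i) holds by Lemma~\ref{lem:menu}, and (ii) holds as $K=K_m^P$. The sets $R^P(\sigma_{j+1}^P)\setminus R^P(\sigma_j^P)$ for different $j$ are disjoint. So the fixed set $K_m^P$ meets at most $\ell$ of them, and (iii) fails for at most $\ell$ values of $j$.

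If $j\le m-2$, we use Lemma~\ref{lem:chain} with
\[
A=C,\qquad \sigma=\sigma_{m-1}^C,\qquad \tau=\sigma_{j+1}^C,\qquad \tau^+=\sigma_j^C .
\]
Again the edges of the other testers are $B$-exits in $\tau^+$. Since $e$ is unavailable under $\sigma$, Lemma~\ref{lem:menu} gives (i). Here $K=K_{m-1}^C$, so (ii) holds, and (iii) fails for at most $\ell$ values of $j$ for the same reason as before.

Together with $j=m-1$, we have excluded at most $2\ell+1$ of the $k+1$ values of $j$. For every other value, $e$ is late, confirmed or refuted.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Feasibility and incentive-compatibility were shown in Lemma~\ref{lem:truthful}. The only shared random choice is $j$. The running time is proved in Section~\ref{ssec:congest}. Let $X_2$ be the set of clients of colour greater than $k$ that have a late edge, and let $X_1$ be the set of all other uncertified clients.

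Suppose that all neighbours of a provider $p$ are certified. Then all edges of $p$ are normal in $\tau^*$, and $p$ and its neighbours have the same outcomes as in $\mu^*$. Since $\mu^*$ is stable, no edge of $p$ blocks. This proves (a).

A client in $X_1$ has colour at most $k$, or an edge whose base type is an exit, or an edge as in Lemma~\ref{lem:random-index}. Therefore
\[
\Pr[v\in X_1]\le \frac kN+2qD+\frac{D(2\ell+1)}{k+1}+4D^2(k+2)e^{-qh}.
\]
The first three terms are at most $\delta/4$ by the choice of $N$, $q$ and $k$. For the last, put $x=D/\delta\ge4$. Then $4D^2\le x^2$, $k+2\le x^{11}$ and $e^{-qh}\le x^{-20}$, so the term is at most $x^{-7}\le\delta/4$. This proves (b).

For (c), condition on the colours and on $j$, and apply Lemma~\ref{lem:short}(i) to each of the at most $2N$ typings $\tau$ of Phase~2. At most $(2D)^{2\ell+1}$ edges lie within distance $2\ell+1$ of a given edge. Hence
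\[
\Ex|X_2\cap W|\le 2N(2D)^{2\ell+1}\,|W|\,e^{-qT}/q\le\theta|W|. \qedhere
\]
\end{proof}

\subsection{Running the tests in the CONGEST model} \label{ssec:congest}

Both endpoints of an edge store its type, its label and its membership in the sets $R_t(\tau)$ and $S_u$. Computing $R_{t+1}(\tau)$ from $R_t(\tau)$ takes two rounds: side $A$ announces which edges are reached, and side $B$ announces which edges enter the set.

In a run, the sets $Z_u\setminus R_T(\tau)$ of different testers are disjoint. So an edge that is not reached with respect to $R_T(\tau)$ is reached with respect to $Z_u$ for at most one $u$. In each step, its $A$-endpoint sends the identifier of this $u$, if there is one.

An agent of side $B$ can now evaluate, for each of its edges and every tester $u$, whether the edge is reached or beaten with respect to $(\tau[e_u],Z_u)$. If it has not received $u$ and has no edge in $S_u$, the answers are those for $(\tau,R_T(\tau))$, so $u$ cannot label any of its edges. The agent assigns the new labels and sends them back. After the last step and one more exchange, the provider of $e_u$ knows whether the test succeeded and tells $u$.

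Each message holds at most one identifier and $O(1)$ further bits. The total number of rounds is $O(N(T+D\ell))=\poly(D/\delta)\cdot\log(2/\theta)$.

\section{Generalisation to arbitrary degrees} \label{sec:general}

We now remove the dependence on the degrees by running the basic algorithm on a sparse subgraph, chosen without looking at the preferences.

\begin{theorem} \label{thm:main}
For every $\eps\in(0,1/2]$ there is a randomised mechanism in the CONGEST model that is incentive-compatible for the clients, uses $O(\log(1/\eps))$ shared random bits in addition to private coins, and runs in $\poly(1/\eps)$ rounds. On every bipartite graph and for all preferences, the expected number of blocking edges is at most $\eps|E|$.
\end{theorem}

As in~\cite{cc26}, the shared bits can be replaced by a low-diameter decomposition.

\begin{theorem} \label{thm:private}
If the agents know $n$, the incentive and stability guarantees of Theorem~\ref{thm:main} can be achieved without shared randomness in $\poly(1/\eps)+O(\eps^{-1}\log n)$ rounds in the CONGEST model.
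\end{theorem}

\begin{proof}
For $\beta\in(0,1]$, a graph can be partitioned in $O(\beta^{-1}\log n)$ CONGEST rounds into clusters with rooted spanning trees of depth $O(\beta^{-1}\log n)$, so that each edge joins different clusters with probability at most $\beta$~\cite{mpx13,fgv21}. Take $\beta=\eps/2$. Each root draws the shared bits for its cluster and broadcasts them. Each cluster then runs the mechanism of Theorem~\ref{thm:main} with parameter $\eps/2$ on the subgraph that it induces. The partition does not depend on the reports, so incentive-compatibility is preserved. A blocking edge either joins two clusters or blocks within its cluster.
\end{proof}

\subsection{The sparse market}

Let $Q$ be the least power of two that is at least $32/\eps$, and set
\[
\kappa=Q\lceil\ln(Q+1)\rceil,\qquad \rho=\kappa Q,\qquad D=4\kappa\rho .
\]
An edge $\{x,y\}$ with $d(x)>\rho\, d(y)$ is \emph{skew}, with \emph{upper} endpoint $x$ and \emph{lower} endpoint $y$. Edges that are not skew are \emph{even}. The \emph{level} of $x$ is $\lfloor\log_\rho d(x)\rfloor$. The following steps take $O(1)$ rounds.
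\begin{enumerate}[noitemsep]
\item Each agent $y$ independently picks at most one \emph{patron}. It picks a neighbour $x$ with $d(x)>\rho\, d(y)$ with probability $\kappa/d(x)$. These probabilities sum to at most $\kappa/\rho=1/Q$. An agent with a patron is \emph{reserved}.
\item Each even edge $\{x,y\}$ is \emph{sampled} independently with probability $\min\{1,\kappa/\min\{d(x),d(y)\}\}$.
\item An agent is \emph{overloaded} if its sampled edges and the agents that picked it number more than $D$ in total.
\item Shared bits give a uniform $s\in\{0,\dots,Q-1\}$. An agent is \emph{cut} if its level is congruent to $s$ modulo $Q$. This is the usual shifting technique~\cite{baker94}.
\item An agent is \emph{ordinary} if it is not reserved, overloaded or cut. The graph $H$ consists of the sampled edges between ordinary agents, and the edges from reserved agents to their patrons when those patrons are ordinary.
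\end{enumerate}
The graph $H$ has maximum degree at most $D$, and a reserved agent has at most one edge in it. We run the basic algorithm on $H$, with fresh randomness and with
\[
\delta=\frac1{QD^2},\qquad \theta=\frac{\delta}{(D+1)\rho^Q}.
\]
Let $M$ be its output.

\subsection{Proof of Theorem~\ref{thm:main}}

Let $Y$ be the set of agents that are not ordinary or are an endpoint of an edge of $H$ that blocks $M$. For a set $U$ of agents write $d(U)=\sum_{x\in U}d(x)$, so that $d(C\cup P)=2|E|$.

\begin{lemma} \label{lem:weight}
We have $\Ex\, d(Y)\le 12|E|/Q$.
\end{lemma}

\begin{proof}
An even edge of $x$ is sampled with probability at most $\kappa\rho/d(x)$, and the lower endpoint of a skew edge picks $x$ with probability $\kappa/d(x)$. So the count in step~3 is a sum of independent indicators with mean at most $\kappa\rho$. By Chebyshev's inequality, $x$ is overloaded with probability at most $1/Q$. It is reserved with probability at most $1/Q$ and cut with probability $1/Q$. The agents that are not ordinary thus contribute at most $6|E|/Q$.

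Now condition on the construction of $H$. By Lemma~\ref{lem:core}(a), every other agent of $Y$ is within two hops in $H$ of a client in $X_1\cup X_2$. At most $D^2$ clients are within two hops of a given agent. The agents within two hops of $X_1$ therefore contribute at most $D^2\delta\cdot2|E|=2|E|/Q$.

For $X_2$, let $W$ be the agent set of a component of $H$ with at least one edge, and let $W_0$ be the set of its ordinary agents. The other agents of $W$ are leaves attached to $W_0$. Hence $|W|\le(D+1)|W_0|$, and $W_0$ is connected by even edges. The level changes by at most one along an even edge, and no level in $W_0$ is congruent to $s$. So the degrees $d(x)$ for $x\in W_0$ are within a factor $\rho^Q$ of each other, and each is at most $\rho^Qd(W_0)/|W_0|$. At most $2D^2$ agents are within two hops of a client. By Lemma~\ref{lem:core}(c), the agents of $W_0$ within two hops of $X_2$ contribute at most
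\[
2D^2\cdot\theta|W|\cdot\frac{\rho^Qd(W_0)}{|W_0|}\le\frac{2d(W_0)}Q
\]
in expectation. The sum over all components is at most $4|E|/Q$.
\end{proof}

\begin{lemma} \label{lem:rest}
The expected number of edges of $G$ that block $M$ and have no endpoint in $Y$ is at most $20|E|/Q$.
\end{lemma}

\begin{proof}
\emph{Skew edges.} List the skew edges with upper endpoint $x$ in the preference order of $x$. Their lower endpoints pick $x$ independently with probability $\kappa/d(x)$. Let $f(x)$ be the number of edges in the list before the first one whose lower endpoint picks $x$, or the length of the list if there is none. Then $\Ex f(x)\le d(x)/\kappa$.

Suppose that $x\notin Y$ and that such a first edge $\{x,y\}$ exists. It is the only edge of $y$ in $H$, and it does not block $M$. So $x$ is matched to $y$ or to a better neighbour. In all cases, an agent $x\notin Y$ is the upper endpoint of at most $f(x)$ blocking skew edges. The expected total is at most $2|E|/\kappa\le2|E|/Q$.

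\emph{Even edges.} For $t\in\{0,\dots,Q\}$, let $\Pi_x(t)$ be the set of the $\lfloor t\,d(x)/Q\rfloor$ best edges of $x$ in $G$. For a vector $\mathbf t=(t_x)$, let $E(\mathbf t)$ be the set of even edges $\{x,y\}$ that lie in both $\Pi_x(t_x)$ and $\Pi_y(t_y)$.

Choose $t_x=0$ for $x\in Y$. For $x\notin Y$, choose the largest $t_x$ such that $x$ prefers every edge of $\Pi_x(t_x)$ to its outcome in $M$. Such an $x$ prefers at most $d(x)/Q$ further edges to its outcome. So all but at most $2|E|/Q$ of the even edges that we have to count lie in $E(\mathbf t)$. Every edge of $E(\mathbf t)$ blocks $M$ and has both endpoints outside $Y$. If it were sampled, it would be a blocking edge of $H$, contrary to the definition of $Y$. Hence $E(\mathbf t)$ contains no sampled edge.

Since $\mathbf t$ depends on the sample, we take a union bound at each scale of degrees. Let $E_i$ be the set of even edges whose smaller endpoint degree is in $[2^i,2^{i+1})$, and let $V_i$ be the set of their endpoints. As $\mathbf t$ ranges over all vectors, $E(\mathbf t)\cap E_i$ ranges over a fixed family of at most $(Q+1)^{|V_i|}$ sets. Let $m_i$ be the largest size of a set in this family that contains no sampled edge. With $\pi_i=\kappa/2^{i+1}$, an edge of $E_i$ fails to be sampled with probability at most $e^{-\pi_i}$. Thus $\Pr[m_i>z]\le\min\{1,(Q+1)^{|V_i|}e^{-\pi_iz}\}$. For nonempty $E_i$, integrating over $z\ge0$ gives
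\[
\Ex\, m_i\le\frac{|V_i|\ln(Q+1)+1}{\pi_i}\le\frac{2^{i+2}|V_i|}{Q}.
\]
An agent $x$ belongs to $V_i$ only if $2^i\le d(x)$. Therefore $\sum_i\Ex\, m_i\le\sum_x 8d(x)/Q=16|E|/Q$. The three contributions add up to $20|E|/Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:weight} and~\ref{lem:rest}, the expected number of blocking edges is at most $32|E|/Q\le\eps|E|$. The graph $H$ does not depend on the reports, so incentive-compatibility follows from Lemma~\ref{lem:core}. Finally, $D$, $1/\delta$ and $\log(1/\theta)$ are all polynomial in $1/\eps$. Lemma~\ref{lem:core} then gives the bound on the rounds, and $s$ and $j$ together need $O(\log(1/\eps))$ shared bits.
\end{proof}

\section{A deterministic mechanism without justified envy}

The mechanisms above may leave a client unmatched although a matched provider prefers it to its partner. In the LOCAL model this unfairness can be avoided, without randomness, in a time that depends on the degrees. Formally, a matching has \emph{no justified envy} if the provider of every blocking edge is unmatched.

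\begin{theorem} \label{thm:det}
Let $\eps\in(0,1]$, and suppose that the agents know $\Delta=\Delta_C\Delta_P$. There is a deterministic mechanism in the LOCAL model that is incentive-compatible for the clients and runs in $O(\Delta/\eps)$ rounds. For all preferences, its output $M$ has no justified envy and at most $\eps|M|$ blocking edges.
\end{theorem}

Let $t=\lceil\Delta/\eps\rceil$. For a client $w$, let $G_w$ be the market induced by the agents within $2t$ hops of $w$. Providers are at odd distance from $w$, so every provider of $G_w$ has all its neighbours in $G_w$. The mechanism has two steps, which take $O(t)$ rounds.
\begin{enumerate}[noitemsep]
\item For every client $w$, compute the client-optimal stable matching $\mu_w$ of $G_w$.
\item Every client takes the best provider that it receives in any $\mu_w$, and stays unmatched if it receives none.
\end{enumerate}
Step~2 is the join operation on envy-free matchings~\cite{wr18}. The bound on the number of active providers below follows the counting argument of~\cite{fkps10}.

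\begin{proof}[Proof of Theorem~\ref{thm:det}]
The agent sets of the markets $G_w$ do not depend on the reports. By (F2), a truthful report is optimal for a client in all these markets at once. It therefore also optimises the best of its outcomes.

Suppose that $v$ takes $p$, which it receives in $\mu_w$, and that $p$ prefers a neighbour $u$ to $v$. Then $u$ belongs to $G_w$. Since $\mu_w$ is stable, it gives $u$ a provider that $u$ prefers to $p$, and so $u$ takes a provider that it prefers to $p$. It follows that no two clients take the same provider, and that there is no justified envy.

To count the blocking edges, compare $M$ with deferred acceptance on $G$ in which the \emph{providers} propose. In each iteration all free providers make their next proposal and all clients answer. Let $\nu$ be the tentative matching after $t$ iterations. The outcome of a client $w$ in $\nu$ depends only on the preference lists of the agents within $2t-1$ hops of $w$, and these are the same in $G$ and in $G_w$. So $w$ has the same outcome after $t$ iterations on $G_w$. From then on its outcome only improves, and the process ends in a stable matching of $G_w$. Hence $w$ is at least as well off in $\mu_w$, and so in $M$, as in $\nu$. In particular $|M|\ge|\nu|$.

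Call a provider \emph{exhausted} if all its neighbours have rejected it, and \emph{active} if it is neither exhausted nor tentatively matched. Let $a_i$ be the number of active providers after iteration $i$. The numbers of matched and of exhausted providers never decrease, so $a_1\ge\dots\ge a_t$. A provider that is active after iteration $i$ was rejected in that iteration. Only clients matched in $\nu$ have rejected anyone in the first $t$ iterations. Therefore $t\,a_t\le\Delta_C|\nu|$.

Consider a provider that is exhausted after iteration $t$. Each of its neighbours has a better partner in $\nu$, and hence in $M$. So this provider is unmatched in $M$ and lies on no blocking edge. There are $|\nu|+a_t$ other providers, and $|M|\ge|\nu|$ of them are matched in $M$. Every blocking edge contains one of the at most $a_t$ that remain. The number of blocking edges is thus at most $\Delta_Pa_t\le\Delta|M|/t\le\eps|M|$.
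\end{proof}

\end{document}
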